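# Breakdown of the replica solution for matrix-valued geometric Brownian motion, and exact free entropy in two non-commutative cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the geometric Brownian motion (GBM) driven by the three Pauli matrices, with transverse noise strength $q>0$, longitudinal noise strength $q_z\ge0$, and field $h$. Okuyama and Ohzeki derived a replica formula for its free entropy, the expected logarithm of the trace, and proposed it as the exact solution. However, the trace is in general complex, and we ask what its zeros contribute. We prove that the replica formula has the wrong growth rate in time for every $q_z>0$, although its error is exponentially small at short times. The formula is a strict lower bound at all positive times when $q_z\ge q$. Read with principal logarithms, it is a strict upper bound when $q_z=0$. We also obtain the true free entropy in two cases. For $q_z=0$ and any $h$, it is an elementary series. For $q_z=q$ and $h=0$, it is the replica formula plus a single integral involving a theta function, and this correction doubles the growth rate.

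## I. Introduction

Linear stochastic differential equations with non-commutative coefficients describe transfer matrices of disordered systems and continuously measured quantum systems. Their integer moments obey closed linear equations, whereas averages of logarithms are rarely known at finite time.

Okuyama and Ohzeki [1] studied such an average for the matrix-valued geometric Brownian motion (GBM) driven by the Pauli matrices. They identified the $n$th moment of the trace with the partition function of the isotropic Lipkin-Meshkov-Glick model and continued the result to $n\to0$. They noted that this continuation is not mathematically justified. On the basis of simulations up to time $0.25$, they concluded that it gives the exact free entropy.

The trace, however, is not a positive partition function. It is in general complex, and its logarithm has a singularity that its integer powers do not have. In this study, we ask how much the zeros of the trace contribute to the free entropy. To our knowledge, this question has not been considered.

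We show that the replica formula solves the correct backward equation except on the line where the real part of the trace vanishes. The contribution of this line has a definite sign in two parameter regions. When both transverse and longitudinal noise are present, the error is smaller than every power of the time at short times, but grows linearly at long times. We compute the true free entropy when the longitudinal noise is absent, and when the noise is isotropic and the field is absent.

Failures of the replica continuation are known in random matrix theory [2], and the need for conjugate replicas in problems with complex weights is also known [3,4]. Exact Lyapunov exponents have been obtained for continuous products in $SL(2,\mathbb R)$ [5] and for the random Zakharov-Shabat operator [6], where a hyperbolic cotangent similar to ours appears. Those results concern infinite time. The closest finite-time works that we know of treat the stochastic area in hyperbolic space [7] and trace formulas for the sub-Laplacian of $SL(2,\mathbb R)$ [8].

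The paper proceeds as follows. In Sec. II, we define the model and state the results. In Sec. III, we map the replica formula into a diffusion equation on the complex plane of the trace. In Sec. IV, we determine the behavior at long and short times. In Sec. V, we derive the two exact solutions. In Sec. VI, we determine the sign of the error. Section VII contains our conclusions.

## II. Matrix-valued GBM and the replica formula

The model is the Stratonovich equation
$$
dU(s)=h\sigma^zU\,ds+\sum_{\mu=x,y,z}\sqrt{q_\mu}\,\sigma^\mu U\circ dW_\mu(s),\qquad U(0)=1, \tag{1}
$$
where the $W_\mu$ are independent standard Brownian motions, $q_x=q_y=q>0$, and $q_z\ge0$. The Ito form has the additional drift $(q+q_z/2)U\,ds$. We have $\det U=1$, and all moments of $U$ are finite. Conjugation by $\sigma^x$ reverses $h$, so we take $h\ge0$ throughout.

For $\beta>0$, the free entropy is
$$
F=\mathbb E\log|Z|,\qquad Z=\operatorname{Tr}U(\beta).
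$$
This is the real part of $\mathbb E\log Z$ for any branch of the logarithm.

Let $u,w$ be standard Gaussian variables, independent of each other and of $U$. Put
$$
\lambda=\sqrt{q_z-q},\qquad a=\beta h+\lambda\sqrt\beta\,u,\qquad b=\beta q+\sqrt{\beta q}\,w,
$$
where $\lambda$ is imaginary for $q_z<q$. The formulas in Sec. IV of Ref. [1] are
$$
F_{\rm rep}=\mathbb E_u\operatorname{Re}\mathbb E_w\frac{(e^{2a-2b}-1)\log(1+e^{2b-2a})+(e^{2a}-e^{-2b})\log(1+e^{2b+2a})}{2(e^{2a}-1)}. \tag{2}
$$
For $q_z\ge q$, all quantities in Eq. (2) are real. For $q_z<q$, we use principal logarithms. When $q_z<q$ and $h>0$, there is a second natural reading, in which the $w$ average is continued analytically from real $a$ to $\operatorname{Re}a>0$. We denote it by $\tilde F_{\rm rep}$.

We prove the following four results. The letters $c,C$ denote positive constants that may depend on $q,q_z,h$.

**Result 1.** *Let $q_z>0$, and define*
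$$
\Lambda=\int_0^1\frac{dz}{q_z(1-z^2)+qz^2},\qquad \gamma=q+h\coth(h\Lambda), \tag{3}
$$
*with $\gamma=q+1/\Lambda$ at $h=0$. As $\beta\to\infty$,*
$$
F=\gamma\beta+O(e^{-c\beta}),\qquad F_{\rm rep}=(q+h)\beta+O(\sqrt\beta). \tag{4}
$$
*The second estimate also holds for $\tilde F_{\rm rep}$ where it is defined. As $\beta\to0$, we have $F-F_{\rm rep}=O(e^{-c/\beta})$.*

Since $\gamma>q+h$, neither reading is an exact solution for any $q_z>0$.

**Result 2.** *Let $q_z=0$. For all $h\ge0$ and $\beta>0$,*
$$
F=\sum_{k=0}^\infty\left(e^{-2\beta k(h+kq)}-e^{-2\beta(k+1)(h+(k+1)q)}\right)\log\big[2\cosh\big(\beta h+(2k+1)\beta q\big)\big]. \tag{5}
$$
*For $h>0$, this equals $\tilde F_{\rm rep}$.*

**Result 3.** *Let $q_z=q$ and $h=0$, and put $t=q\beta$. For all $\beta>0$,*
$$
F=F_{\rm rep}+\int_0^{2t}\operatorname{erf}\left(\frac{2t-v}{\sqrt{2t}}\right)\operatorname{Re}\Psi\left(\frac\pi2+iv\right)dv, \tag{6}
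$$
*where*
$$
\Psi(y)=\prod_{n=1}^\infty\frac{(1-e^{-2nt})^4}{(1-e^{-(2n-1)t+iy})^2(1-e^{-(2n-1)t-iy})^2}. \tag{7}
$$
*As $t\to0$,*
$$
F-F_{\rm rep}=8\sqrt{\frac2{\pi t}}\,e^{-3\pi^2/(8t)}\,(1+O(t)). \tag{8}
$$

**Result 4.** *For all $h\ge0$ and $\beta>0$, we have $F>F_{\rm rep}$ if $q_z\ge q$, and $F<F_{\rm rep}$ if $q_z=0$.*

## III. Mapping into a diffusion equation on the trace plane

### A. Representation of the replica formula

Let $B_t$ be a centered Gaussian variable with variance $t$ and density $\varphi_t$. Let $\ell(\zeta)=\log(2\cosh\zeta)$ on the strip $|\operatorname{Im}\zeta|<\pi/2$, where $\log(1+e^{2\zeta})=\zeta+\ell(\zeta)$. For $b=t+B_t$, we have
$$
\mathbb E[e^{-2b}g(b)]=\mathbb Eg(-b),\qquad \mathbb Eg(\pm b)=e^{-t/2}\mathbb E[e^{\pm B_t}g(B_t)].
$$
Hence, for fixed $a$ in the strip, the $w$ average in Eq. (2) is $G_{q\beta}(a)$, where
$$
\begin{aligned}
G_t(a)&=\mathbb E\,\frac{e^{2a}\ell(b+a)-\ell(b-a)}{e^{2a}-1}\\
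&=e^{-t/2}\,\mathbb E\,\frac{\sinh(a+B_t)\,\ell(a+B_t)}{\sinh a}\\
&=\frac{e^{-t/2}}{\sinh a}\int_{\mathbb R}\varphi_t(r-a)\sinh r\;\ell(r)\,dr .
\end{aligned} \tag{9}
$$
The last form follows by a contour shift. It shows that $G_t$ is even and holomorphic for $|\operatorname{Im}a|<\pi$, and that $\partial_tG=\frac12G''+\coth a\,G'$.

Therefore $G_t(a)=f_t(2\cosh a)$, where $f_t$ is holomorphic on $\mathbb C\setminus(-\infty,-2]$, is real on $(-2,\infty)$, and satisfies
$$
\partial_tf=\mathcal Lf,\qquad \mathcal L=\tfrac12(T^2-4)\partial_T^2+\tfrac32T\partial_T .
$$
The integrand of Eq. (2) is invariant under $a\to a+i\pi$, which reverses the sign of $2\cosh a$. Writing $T=X+iY$, we obtain
$$
F_{\rm rep}=\mathbb E\,\phi_{q\beta}(2\cosh a),\qquad \phi_t(T)=\operatorname{Re}f_t(|X|+iY). \tag{10}
$$

The function $\phi_t$ has the following properties (see Appendix A).

(i) For $t$ in a compact subset of $(0,\infty)$, the function $f_t$ and each of its derivatives are $O(\log(2+|T|))$ on $X\ge0$.

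(ii) For $0<t\le1$, we have $|\phi_t(T)|\le C(1+|\log|T||)$. For $T\ne0$, we have $\phi_t(T)\to\log|T|$ as $t\to0$.

(iii) Uniformly in $t\ge1$ and $a\in\mathbb C$, we have $\phi_t(2\cosh a)=t+|\operatorname{Re}a|+O(1)$.

(iv) The continuous function $\omega_t(Y)=\operatorname{Re}f_t'(iY)$ is strictly positive.

On holomorphic functions, $\mathcal L$ coincides with the real operator
$$
\mathcal A=\tfrac32(X\partial_X+Y\partial_Y)+XY\partial_X\partial_Y+\tfrac12(4+Y^2-X^2)\partial_Y^2,
$$
which is invariant under $X\to-X$. Thus, with $\Delta=\partial_X^2+\partial_Y^2$,
$$
\partial_t\phi_t=\mathcal A\phi_t\quad(X\ne0),\qquad \Delta\phi_t=2\omega_t(Y)\,\delta(X). \tag{11}
$$

### B. Interpolation

We interpolate between $2\cosh a$ at $s=0$ and $Z$ at $s=\beta$ by
$$
a_s=h(\beta-s)+\lambda\sqrt{\beta-s}\,u,\qquad M(s)=U(s)e^{a_s\sigma^z},\qquad T(s)=\operatorname{Tr}M(s).
$$
Put $T_\mu=\operatorname{Tr}(\sigma^\mu M)$. Since $\det M=1$, we have $\sum_\mu T_\mu^2=T^2-4$.

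Let $\psi(s,T)$ be smooth with polynomially bounded derivatives. We apply the Ito formula to $U$ and the heat equation to the Gaussian variable $a_s$, using $\partial_aT=T_z$ and $\partial_a^2T=T$. Regarding complex numbers as vectors in the plane, we find
$$
\frac d{ds}\mathbb E\psi=\mathbb E\Big[\partial_s\psi+\frac{3q}2\,T\cdot\nabla\psi+\frac12\sum_\mu q_\mu\nabla^2\psi(T_\mu,T_\mu)-\frac12\nabla^2\psi(\lambda T_z,\lambda T_z)\Big].
$$
The terms containing $h$ have canceled. For any complex $\zeta$,
$$
\nabla^2\psi(\zeta,\zeta)=(\operatorname{Re}\zeta)^2\Delta\psi+\operatorname{Im}(\zeta^2)\,\psi_{XY}-\operatorname{Re}(\zeta^2)\,\psi_{YY}.
$$
In addition, $\sum_\mu q_\mu T_\mu^2-\lambda^2T_z^2=q(T^2-4)$. We thus arrive at
$$
\frac d{ds}\mathbb E\,\psi(s,T(s))=\mathbb E\left[\partial_s\psi+q\mathcal A\psi+\tfrac12\Gamma\,\Delta\psi\right], \tag{12}
$$
where
$$
\Gamma=\sum_\mu q_\mu(\operatorname{Re}T_\mu)^2-(\operatorname{Re}\lambda T_z)^2. \tag{13}
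$$

Equation (12) explains what the replica calculation computes. Let $q_z\ge q$, and let $R$ be the diffusion with generator $\frac12\partial_r^2+\coth r\,\partial_r$, started at $|a|$ and observed at time $q\beta$. By Eq. (9), $F_{\rm rep}=\mathbb E\log(2\cosh R)$. On the other hand, Eq. (12) with the polynomial $\psi=e^{q(\beta-s)\mathcal L}T^n$ gives
$$
\mathbb EZ^n=\mathbb E(2\cosh R)^n
$$
for every natural number $n$, even or odd. Thus, for $q_z\ge q$, the replica formula is the free entropy of a positive random variable with the same integer moments as $Z$. The same argument does not apply to the logarithm, because of the delta function in Eq. (11).

## IV. Long-time and short-time behavior: $q_z>0$

In this section, we prove Result 1.

### A. Matrix elements

We first use the standard Furstenberg-Khasminskii method [9]. Let $v$ be a column of $U(s)$, and let $n_\mu=v^\dagger\sigma^\mu v/|v|^2$. The vector $n$ is a diffusion on the sphere, with noise fields $2\sqrt{q_\mu}\,\nabla n_\mu$. It is elliptic because all $q_\mu$ are positive. Therefore, its density is bounded by $C(1+1/s)$ and converges uniformly and exponentially fast as $s\to\infty$.

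Put $z=n_z$, $D(z)=q_z(1-z^2)+qz^2$, and $I(z)=\int_0^zdz'/D(z')$. The Ito formula gives
$$
d\log|v|=\big(q+hz+D(z)\big)ds+\sum_\mu\sqrt{q_\mu}\,n_\mu\,dW_\mu ,
$$
and shows that $z$ has the generator
$$
\mathcal G=2D\,\partial_z(1-z^2)\partial_z+2h(1-z^2)\partial_z .
$$
The equation $\mathcal G\chi=\gamma-q-hz-D$ is solved by
$$
\chi'(z)=\frac{e^{-hI(z)}}{2(1-z^2)}\int_{-1}^z\frac{\gamma-q-hr-D(r)}{D(r)}\,e^{hI(r)}dr .
$$
Since $(hr+D)e^{hI}/D=(re^{hI})'$, the integral at $z=1$ equals
$$
2(\gamma-q)\frac{\sinh h\Lambda}h-2\cosh h\Lambda=0 .
$$
Thus $\chi$ is smooth on $[-1,1]$, and $\log|v|+\chi(z)-\gamma s$ is a martingale with quadratic variation at most $Cs$.

The squared moduli of the entries of $v$ are $|v|^2(1\pm z)/2$. The density bounds and the exponential martingale inequality now give
$$
\begin{aligned}
&\mathbb E\log|U_{11}(s)|=\gamma s+\text{const}+O(e^{-cs}) &&(s\ge1),\\
&\big\|\log|U_{jk}(s)|\big\|_{L^2}\le C(s+s^{-1/2}) &&(s>0),\\
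&\mathbb P\big(\big|\log|U_{jk}(s)|-\gamma s\big|>\gamma s/10\big)\le Ce^{-cs} &&(s\ge1).
\end{aligned} \tag{14}
$$

### B. Case with $\beta\to\infty$

Write $U(\beta)=AB$, where $A$ and $B$ are independent copies of $U(\beta/2)$. Because $q_x=q_y$, conjugating $A$ by $e^{i\theta\sigma^z/2}$ with an independent uniform angle $\theta$ does not change its law. After this conjugation, the modulus of the trace is
$$
|A_{12}B_{21}|\,|e^{i\theta}-w_1|\,|e^{i\theta}-w_2|,
$$
where $w_1,w_2$ depend only on $A,B$. The negative part of $\log|e^{i\theta}-w_j|$ is bounded in $L^2(d\theta)$ uniformly in $w_j$. Together with Eq. (14) and $|Z|\le|U_{11}|+|U_{22}|$, this proves
$$
\big\|\log|Z|\big\|_{L^2}\le C(\beta+\beta^{-1/2}). \tag{15}
$$

Next, we use an argument in the spirit of the avalanche principle [10]. For matrices with unit determinant, direct expansion gives
$$
A_{11}B_{11}\operatorname{Tr}(AB)=(AB)_{11}(BA)_{11}+\big(A_{11}A_{22}+B_{11}B_{22}-1\big).
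$$
Both $AB$ and $BA$ have the law of $U(\beta)$. By Eq. (14), outside an event of probability $O(e^{-c\beta})$, the first term on the right has modulus at least $e^{1.8\gamma\beta}$, and the bracket has modulus at most $3e^{1.1\gamma\beta}$. Outside this event, the variable
$$
\log|Z|+\log|A_{11}B_{11}|-\log|(AB)_{11}(BA)_{11}|
$$
is therefore exponentially small. Its $L^2$ norm is $O(\beta)$, so its expectation is exponentially small by the Cauchy-Schwarz inequality. Hence
$$
F=2\,\mathbb E\log|U_{11}(\beta)|-2\,\mathbb E\log|U_{11}(\beta/2)|+O(e^{-c\beta})=\gamma\beta+O(e^{-c\beta}).
$$

On the other hand, Eq. (10) and property (iii) give $F_{\rm rep}=q\beta+\mathbb E|\operatorname{Re}a|+O(1)$. This proves Eq. (4). The statement for $\tilde F_{\rm rep}$ is proved in Appendix B.

The simulations in Ref. [1] used $(h,q,q_z)=(1/5,1/5,1/2)$ and $(1/10,1,1/5)$. For these parameters, the true growth rates are approximately $0.610$ and $1.370$, whereas the replica rates are $0.4$ and $1.1$. For $q_z=q$ and $h=0$, the two rates are $2q$ and $q$.

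### C. Case with $\beta\to0$

Let $\chi_0(T)$ be a smooth cutoff, equal to one for $|T-2|\le1/2$ and to zero for $|T-2|\ge1$. We apply Eq. (12) to $\psi=\chi_0\,\phi_{t_0+q(\beta-s)}$, where $t_0>0$ and $t_0+q\beta\le1$.

By (ii) and harmonicity, the derivatives of $\phi_t$ on the support of $\chi_0$ are bounded uniformly in $t\le1$. The integrand in Eq. (12) is therefore bounded by $C(1+|\Gamma|)$, and it vanishes for $|T-2|<1/2$ by Eq. (11).

The Gaussian tail bound for $a_s$ and the exponential martingale inequality for $U$, stopped on leaving a neighborhood of the identity, give
$$
\mathbb P(|T(s)-2|\ge1/2)\le Ce^{-c/\beta}\qquad(0\le s\le\beta).
$$
Integrating Eq. (12), using the Cauchy-Schwarz inequality, and letting $t_0\to0$, we obtain
$$
\mathbb E[\chi_0(Z)\log|Z|]-\mathbb E[(\chi_0\phi_{q\beta})(2\cosh a)]=O(e^{-c/\beta}).
$$
By Eq. (15) and (ii), removing the cutoff changes each term by $O(e^{-c/\beta})$, with a smaller $c$. This completes the proof of Result 1.

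## V. Exact solutions of free entropy

### A. Case with $q_z=0$

Since $\sigma^x$ and $\sigma^y$ anticommute with $\sigma^z$, we have $d(U^\dagger\sigma^zU)=2hU^\dagger U\,ds$. Hence $U^\dagger\sigma^zU\ge\sigma^z$.

Consider any matrix $M$ with $\det M=1$ and $M^\dagger\sigma^zM\ge\sigma^z$. Then $|M_{11}|^2\ge1+|M_{21}|^2$. For $v'=Mv$, the usual scattering matrix
$$
S=\frac1{M_{11}}\begin{pmatrix}1&-M_{12}\\M_{21}&1\end{pmatrix}:\ (v_1',v_2)\mapsto(v_1,v_2')
$$
is a contraction. The inequalities $|\det S|\le1$ and $\det(1-S^\dagger S)\ge0$ read
$$
|M_{22}|\le|M_{11}|,\qquad |M_{11}|^2+|M_{22}|^2-|M_{12}|^2-|M_{21}|^2\ge2. \tag{16}
$$

With $W=W_x+iW_y$, the Ito equations are
$$
dU_{11}=(q+h)U_{11}ds+\sqrt q\,U_{21}d\bar W,\qquad dU_{22}=(q-h)U_{22}ds+\sqrt q\,U_{12}dW.
$$
Thus $(dU_{11})^2=(dU_{22})^2=0$ and $dU_{11}dU_{22}=2q(U_{11}U_{22}-1)ds$. Since $|U_{21}/U_{11}|\le1$, it follows that $\mathbb E\log|U_{11}(\beta)|=(q+h)\beta$.

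It remains to compute $\mathbb E\log|1+Q|$, where $Q=U_{22}/U_{11}$ and $|Q|\le1$. Fix $k\ge1$, put $\tau=2qs$, and define
$$
g_m(\tau)=e^{2khs+k^2\tau}\,\mathbb E\big[U_{22}^{k-m}U_{11}^{-k-m}\big],\qquad 0\le m\le k .
$$
The variables being averaged are bounded by one. The Ito formula gives the closed system
$$
g_m'=m(m-1)g_m+(k^2-m^2)g_{m+1},\qquad g_m(0)=1 .
$$
For $1\le m\le k$, its solution is
$$
g_m=\sum_{j=1}^k(-1)^{k-j}\,\frac{P_m(j)+P_m(j-1)}{P_m(k)}\,e^{j(j-1)\tau},\qquad P_m(j)=j\prod_{r=1}^{m-1}(j^2-r^2).
$$
Indeed, the sum telescopes to one at $\tau=0$, and the differential equations follow from
$$
P_m(j)+P_m(j-1)=(2j-1)\prod_{r=1}^{m-1}\big[j(j-1)-r(r-1)\big].
$$
Put $t=q\beta$ and $N_k=e^{-2k\beta h-2k^2t}$. Integrating $g_0'=k^2g_1$, we obtain, at time $\beta$,
$$
\frac{(-1)^{k+1}}k\,\mathbb EQ^k=N_k\left[1+2t+\sum_{j=2}^k(-1)^{j+1}\Big(\frac1j+\frac1{j-1}\Big)e^{2tj(j-1)}\right]. \tag{17}
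$$
The right-hand side is $O(ke^{-2tk})$ and is thus summable.

For $0<r<1$, we have
$$
|1+rQ|^2-r|1+Q|^2=(1-r)(1-r|Q|^2)\ge0 .
$$
This inequality and the reverse Fatou lemma show that $\mathbb E\log|1+rQ|\to\mathbb E\log|1+Q|$ as $r\to1$. Consequently, $\log|Z|$ is integrable, and $F-(q+h)\beta$ is the sum of Eq. (17) over $k\ge1$.

Finally, put $r_n=\beta h+(2n+1)t$. The right-hand side of Eq. (5) is $\sum_n(N_n-N_{n+1})\ell(r_n)$. We insert
$$
\ell(r)=r+\sum_{j\ge1}\frac{(-1)^{j+1}}je^{-2jr}.
$$
The linear term contributes $(q+h)\beta+2t\sum_{k\ge1}N_k$. The remaining double series converges absolutely, and the identities
$$
N_ne^{-2jr_n}=N_{n+j}\,e^{2tj(j-1)},\qquad N_{n+1}e^{-2jr_n}=N_{n+1+j}\,e^{2tj(j+1)}
$$
turn it into the other terms of Eq. (17). This proves Eq. (5). Its equality with $\tilde F_{\rm rep}$ for $h>0$ is shown in Appendix B, which completes the proof of Result 2.

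### B. Case with $q_z=q$ and $h=0$

Put $t=q\beta$. Let $e^{\pm\alpha}$ be the eigenvalues of $U(\beta)$, with the sign of $\alpha$ chosen at random. We regard $\alpha=x+iy$ as a point of the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. Then $F=\mathbb E\log|2\cosh\alpha|$, while Eq. (9) at $a=0$ gives
$$
F_{\rm rep}=\int_{\mathbb R}\ell(x)\rho_0(x)\,dx,\qquad \rho_0(x)=\frac{e^{-t/2}}t\,x\sinh x\;\varphi_t(x).
$$
We compare the two averages by finding the electrostatic potential of the difference of the two measures, as is done for quadrature domains [11].

*Law of $\alpha$.* We use the following classical facts on the unitary principal series $\pi=\pi_{m,\nu}$ of $SL(2,\mathbb C)$, where $m\in\mathbb Z$ and $\nu\in\mathbb R$ [12].

- Its restriction to $SU(2)$ is the sum of the irreducible representations of dimension $n+1$, with $n=|m|,|m|+2,\dots$, each occurring once. On these, $\Omega=-\sum_\mu\pi(i\sigma^\mu)^2$ equals $n(n+2)$.
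- The Casimir operator $\sum_\mu\pi(\sigma^\mu)^2+\Omega$ equals $m^2-\nu^2-4$.
- For smooth compactly supported $f$,
$$
\operatorname{Tr}\pi(f)=\int f(g)\,\frac{\cos(\nu x+my)}{\cosh2x-\cos2y}\,dg,
$$
where $e^{\pm(x+iy)}$ are the eigenvalues of $g$.

The last formula also holds when $f$ is the density of $U(\beta)$. This density is the heat kernel of a sub-Laplacian, so it is smooth and its invariant derivatives are integrable by the Gaussian bounds of Ref. [13]. Since $(1+\Omega)^{-2}$ has finite trace, multiplying $f$ by increasing $SU(2)$-bi-invariant cutoffs approximates $\pi(f)$ in trace norm. The right-hand side converges by monotone convergence for $m=\nu=0$, and then by dominated convergence in general.

On the $n$th summand, $\mathbb E\,\pi(U(\beta))$ is the scalar $e^{t[m^2-\nu^2-4-n(n+2)]/2}$. We set $n=j+k$ and $m=j-k$ and invert the Fourier transform. The density of $\alpha$ is then
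$$
\rho(x,y)=\frac{e^{-2t}}{2\pi}(\cosh2x-\cos2y)\,\varphi_t(x)\sum_{j,k\ge0}(j+k+1)e^{-t(2jk+j+k)+i(j-k)y}. \tag{18}
$$

The double sum equals $\Psi(y)$. To see this, write $(\zeta)_\infty=\prod_{n\ge0}(1-\zeta p^n)$. Kronecker's identity [14] states that, for $|p|<|\zeta_1|,|\zeta_2|<1$,
$$
\Big(\sum_{j,k\ge0}-\sum_{j,k<0}\Big)p^{jk}\zeta_1^j\zeta_2^k=\frac{(p)_\infty^2(\zeta_1\zeta_2)_\infty(p/\zeta_1\zeta_2)_\infty}{(\zeta_1)_\infty(p/\zeta_1)_\infty(\zeta_2)_\infty(p/\zeta_2)_\infty}.
$$
We take $p=e^{-2t}$ and $\zeta_{1,2}=re^{-t\pm iy}$, and substitute $(j,k)\to(-k-1,-j-1)$ in the second sum. Dividing by $1-r^{-2}$ and letting $r\to1$ gives Eq. (7).

*Potential.* The product (7) satisfies $\Psi(y\pm2it)=e^{-2t\pm2iy}\Psi(y)$, and the Gaussian satisfies $\varphi_t(x\pm2t)=e^{-2t\mp2x}\varphi_t(x)$. Hence Eq. (18) becomes
$$
4\pi\rho=\big[\varphi_t(x+2t)+\varphi_t(x-2t)\big]\Psi(y)-\varphi_t(x)\big[\Psi(y+2it)+\Psi(y-2it)\big].
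$$
For $y\notin2\pi\mathbb Z$, define
$$
V(x,y)=\frac1{8\pi}\iint_{|r|+|v|\le2t}\varphi_t(x+r)\,\Psi(y+iv)\,dr\,dv .
$$
This function is real, and it is even and $2\pi$-periodic in $y$. The Laplacian in $(x,y)$ acts on the integrand as $\partial_r^2-\partial_v^2$. For smooth $H$, integration in the variables $r\pm v$ gives
$$
\iint_{|r|+|v|\le2t}(\partial_r^2-\partial_v^2)H=2\big[H(2t,0)+H(-2t,0)-H(0,2t)-H(0,-2t)\big].
$$
Thus $\Delta V=\rho$ away from the line $y=0$.

To examine this line, we write
$$
V=\frac1{8\pi}\int_{-2t}^{2t}K(2t-|v|)\,\Psi(y+iv)\,dv,\qquad K(r)=\int_{-r}^r\varphi_t(x+r')\,dr' .
$$
For small $y$, the only poles near the path are $v_\pm=\pm t+iy$. Near $v_\pm$, one factor of Eq. (7) is $(1-e^{\pm(v-v_\pm)})^{-2}$. The product of the others is even in $v-v_\pm$ and equals one at $v_\pm$. Hence
$$
\Psi(y+iv)=(v-v_\pm)^{-2}\mp(v-v_\pm)^{-1}+O(1).
$$
Indenting the path below the poles continues $V$ smoothly from $y>0$, and indenting it above continues $V$ from $y<0$. By the residue theorem, the first continuation minus the second is
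$$
\frac i4\big[(K+K')(t+iy)-(K+K')(t-iy)\big]=-\frac y2(K'+K'')(t)+O(y^3).
$$
Moreover,
$$
(K'+K'')(t)=\frac xt\big[\varphi_t(x-t)-\varphi_t(x+t)\big]=2\rho_0(x).
$$
Therefore $V$ is continuous, and $\partial_yV$ jumps by $-\rho_0(x)$. On the whole cylinder,
$$
\Delta V=\rho(x,y)-\rho_0(x)\,\delta(y). \tag{19}
$$

*Free entropy.* The function $V$ and its first derivatives have Gaussian decay in $x$. The Laplacian of $\log|2\cosh\alpha|$ consists of point masses $2\pi$ at the zeros $\alpha=\pm i\pi/2$ of the trace. Green's identity and Eq. (19) give
$$
F-F_{\rm rep}=4\pi V(0,\pi/2).
$$
At $x=0$, we have $K(r)=\operatorname{erf}(r/\sqrt{2t})$, so this is Eq. (6).

For small $t$, the Jacobi triple product and Poisson summation give
$$
\Psi(y)=\frac t\pi\,(p)_\infty^6\Big[\sum_{n\in\mathbb Z}e^{-(y-(2n+1)\pi)^2/(4t)}\Big]^{-2}.
$$
The modular transformation of the eta function gives $(p)_\infty=\sqrt{\pi/t}\,e^{-\pi^2/(12t)}(1+O(t))$. Uniformly for $0\le v\le2t$, it follows that
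$$
\Psi\Big(\frac\pi2+iv\Big)=\frac{\pi^2}{t^2}\,e^{-3\pi^2/(8t)}\,e^{-i\pi v/(2t)}\,(1+O(t)).
$$
The error function in Eq. (6) is $\sqrt{2/(\pi t)}\,(2t-v)(1+O(t))$. Using $\int_0^1(1-r)\cos\pi r\,dr=2/\pi^2$, we obtain Eq. (8). This proves Result 3.

At $t=1/4$, the leading term of Eq. (8) is only about $5\times10^{-6}$. At long times, the same correction is half of the free entropy.

## VI. Sign of the error of the replica formula

We now prove Result 4 by an argument of the type used for Tanaka's formula [15]. Let $\eta$ be a smooth probability density supported in $[-1,1]$, and put $\eta_\varepsilon(X)=\eta(X/\varepsilon)/\varepsilon$. Let $\phi_t^\varepsilon$ be the convolution of $\phi_t$ with $\eta_\varepsilon$ in the variable $X$. By Eq. (11),
$$
\Delta\phi_t^\varepsilon=2\omega_t(Y)\eta_\varepsilon(X).
$$

The operator $\mathcal A$ contains no $\partial_X^2$. Since $\phi_t$ and $\partial_Y\phi_t$ are locally Lipschitz, every derivative occurring in $\mathcal A\phi_t$ is a function and is bounded as in (i). A shift of $X$ by at most $\varepsilon\le1$ changes the coefficients of $\mathcal A$ by $O(\varepsilon(1+|T|))$. Hence
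$$
(\mathcal A-\partial_t)\phi_t^\varepsilon=O\big(\varepsilon(1+|T|)^2\big),
$$
locally uniformly in $t>0$.

We apply Eq. (12) to $\psi=\phi^\varepsilon_{t_0+q(\beta-s)}$ with $0<t_0\le1$, and obtain
$$
\mathbb E\phi_{t_0}(Z)-\mathbb E\phi_{t_0+q\beta}(2\cosh a)=\lim_{\varepsilon\to0}\int_0^\beta\mathbb E\big[\Gamma\,\eta_\varepsilon(X)\,\omega_{t_0+q(\beta-s)}(Y)\big]ds, \tag{20}
$$
where $X+iY=T(s)$. The variable $\log|Z|$ is integrable by Eq. (15) for $q_z>0$ and by Sec. V A for $q_z=0$. Thus, by (i) and (ii), the left-hand side tends to $F-F_{\rm rep}$ as $t_0\to0$.

For $s\le\beta/2$, the weight in Eq. (20) is at least
$$
\underline\omega(Y)=\min_{q\beta/2\le t\le1+q\beta}\omega_t(Y).
$$
This function is continuous, strictly positive by (iv), and independent of $t_0$.

### A. Case with $q_z\ge q$

Here $\lambda$ is real, so that $\Gamma=q\sum_\mu(\operatorname{Re}T_\mu)^2\ge0$. This already gives $F\ge F_{\rm rep}$.

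The Pauli matrices generate $\mathfrak{sl}(2,\mathbb C)$ as a real Lie algebra, and the drift lies in their span. By Hörmander's theorem and the support theorem [15], $U(s)$ has a smooth density with full support for $s>0$. This density is positive everywhere, because it is the convolution of two densities that are positive on open dense sets.

At
$$
M=\begin{pmatrix}0&2\\-1/2&0\end{pmatrix},
$$
we have $X=0$ and $\operatorname{Re}T_x=3/2$. Near this point, $\{X=0\}$ is a smooth hypersurface on which $\Gamma>0$. Consequently, for each fixed $s>0$ and $u$,
$$
\liminf_{\varepsilon\to0}\mathbb E\big[\Gamma\,\eta_\varepsilon(X)\,\underline\omega(Y)\,\big|\,u\big]>0 .
$$
By Fatou's lemma, Eq. (20) is bounded below by a positive constant independent of $t_0$. Thus $F>F_{\rm rep}$.

### B. Case with $q_z=0$

Here $\lambda=i\sqrt q$, and Eq. (13) becomes
$$
\Gamma/q=X^2+|M_{12}+\bar M_{21}|^2-|M_{11}+\bar M_{22}|^2 .
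$$
Since $\operatorname{Re}a_s\ge0$, the matrix $M(s)$ satisfies $M^\dagger\sigma^zM\ge\sigma^z$. Equation (16) and $\det M=1$ give
$$
|M_{11}+\bar M_{22}|^2-|M_{12}+\bar M_{21}|^2\ge4 .
$$
Hence $\Gamma\le-3q$ whenever $|X|\le1$.

For fixed $s<\beta$ and $U(s)$, the quantity $X=\operatorname{Re}(M_{11}+\bar M_{22})$ is a sinusoidal function of $u$ with amplitude at least two. It has simple zeros, so the $u$ average of $\eta_\varepsilon(X)\underline\omega(Y)$ has a positive lower limit as $\varepsilon\to0$. By Fatou's lemma, Eq. (20) is bounded above by a negative constant independent of $t_0$. Thus $F<F_{\rm rep}$, which completes the proof of Result 4.

## VII. Conclusions

We have determined when the replica formula is an exact solution for the matrix-valued GBM with $q_x=q_y>0$. For $q_z>0$, it is correct to all orders at short times, which accounts for its agreement with short-time simulations. However, its growth rate is too small by $2h/(e^{2h\Lambda}-1)$, or by $1/\Lambda$ at $h=0$. For $q_z=0$ and $h>0$, it is exact if the $w$ average is continued analytically, and it is too large if principal logarithms are used.

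The moment formula of Ref. [1] is not affected. For $q_z\ge q$, the continuation $n\to0$ gives the free entropy of a positive variable with the same integer moments as the trace, and this is strictly below the true value.

We have obtained the true free entropy at all times for $q_z=0$, and for $q_z=q$ with $h=0$. For the other parameters, we have determined it only up to exponentially small errors at long and short times. For $0<q_z<q$, the quantity $\Gamma$ takes both signs, and we have determined the sign of $F-F_{\rm rep}$ only at long times.

## Appendix A: Derivation of properties (i)–(iv)

(i) We have $|\varphi_t(r-a)|=e^{(\operatorname{Im}a)^2/(2t)}\varphi_t(r-\operatorname{Re}a)$. The last form of Eq. (9) thus gives $|G_t(a)|\le C(1+|a|)$ for $|\operatorname{Im}a|\le2\pi/3$, locally uniformly in $t>0$. The image of this strip under $2\cosh a$ contains the half-plane $X\ge-1$. Cauchy's estimates then give (i).

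(ii) The second form of Eq. (9) extends to $|\operatorname{Im}a|=\pi/2$, because the singularities of $\ell$ are logarithmic. In the closed strip,
$$
|\ell(\zeta)|\le C+|\zeta|+\sum_\pm\log^-|\zeta\pm i\pi/2|,
$$
where $\log^-$ is the negative part of the logarithm. For $|a|\ge1$, we also have $|\sinh(a+B_t)/\sinh a|\le Ce^{|B_t|}$.

Since $\varphi_t(r)\le1/|r|$, for complex $\zeta\ne0$ and $\varepsilon\le1/2$ we have
$$
\mathbb P(|\zeta+B_t|<\varepsilon|\zeta|)\le4\varepsilon .
$$
It follows that $\|\log^-|\zeta+B_t|\|_{L^4}\le C+\log^-|\zeta|$, uniformly in $t$. Therefore, for $|a|\ge1$ and $t\le1$, the variable averaged in Eq. (9) has $L^2$ norm at most $C(1+|\log|T||)$, where $T=2\cosh a$. This gives the bound, and uniform integrability gives the limit. For $|a|<1$, both statements follow from the maximum principle and Cauchy's formula.

(iii) By symmetry and continuity, we may assume $\operatorname{Re}a\ge0$ and $|\operatorname{Im}a|<\pi/2$. The first form of Eq. (9) is
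$$
G_t(a)=\mathbb E\ell(b+a)+\frac{\mathbb E[\ell(b+a)-\ell(b-a)]}{e^{2a}-1}.
$$
For $t\ge1$, the density of $b$ is at most one. Hence $\mathbb E\ell(b\pm a)=\mathbb E|b\pm\operatorname{Re}a|+O(1)$, and the first term is $t+\operatorname{Re}a+O(1)$.

The numerator of the second term is $O(|a|)$. This follows from the same estimate for $|a|\ge1$, and from the boundedness of $\ell'$ on $|\operatorname{Im}\zeta|\le1$ for $|a|\le1$. Since $|a|\le C|e^{2a}-1|$ on the half-strip, the second term is bounded.

(iv) Put $a=\xi+i\pi/2$, so that $T=2i\sinh\xi$. The boundary value of $\operatorname{Im}\ell(r+i\pi/2)$ is $(\pi/2)\operatorname{sgn}r$. Therefore
$$
\operatorname{Im}G_t=\frac\pi2e^{-t/2}\,\mathbb E\big[(\cosh B_t+\tanh\xi\,\sinh B_t)\operatorname{sgn}(\xi+B_t)\big].
$$
Differentiation with respect to $\xi$ gives
$$
2\cosh\xi\;\omega_t(2\sinh\xi)=\frac\pi2e^{-t/2}\left[\frac{2\varphi_t(\xi)}{\cosh\xi}+\frac{\mathbb E\big[\,|\sinh B_t|\,\mathbf 1_{|B_t|>|\xi|}\big]}{\cosh^2\xi}\right]>0 .
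$$

## Appendix B: Derivation of a series for $\tilde F_{\rm rep}$

Let $0\le q_z<q$ and $h>0$. Put $t=q\beta$ and $d=(q-q_z)\beta$. The last form of Eq. (9) is holomorphic for $\operatorname{Re}a>0$, so that
$$
\tilde F_{\rm rep}=\int\varphi_d(y)\,G_t(\beta h+iy)\,dy .
$$
On the line $a=\beta h+iy$, the expansion $1/\sinh a=2\sum_{n=1,3,\dots}e^{-na}$ converges uniformly.

For $q_z>0$, the double integral over $y$ and $r$ converges absolutely, and
$$
\int\varphi_d(y)\,e^{-na}\varphi_t(r-a)\,dy=e^{-n\beta h-n^2d/2}\,\varphi_{t-d}(r-\beta h-nd).
$$
For $q_z=0$, the function $y\mapsto\varphi_t(y)\int\varphi_t(r-a)\sinh r\,\ell(r)\,dr$ is the Fourier transform of a Schwartz function. Fourier inversion then gives the same result with $\varphi_0=\delta$.

We set $n=2k+1$ and absorb the two exponentials of $\sinh r$ into the Gaussian. This gives
$$
\tilde F_{\rm rep}=\sum_{k\ge0}\Big[N_k\,\mathbb E\ell(r_k+\beta q_z+B_{\beta q_z})-N_{k+1}\,\mathbb E\ell(r_k-\beta q_z+B_{\beta q_z})\Big],
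$$
where $N_k=e^{-2k\beta h-2k^2d}$ and $r_k=\beta h+(2k+1)d$.

For $q_z=0$, this is Eq. (5). As $\beta\to\infty$, the term containing $N_0$ is $(q+h)\beta+o(1)$. The remaining terms are bounded in total by $C\beta\sum_{k\ge1}kN_k=o(1)$, which proves the statement on $\tilde F_{\rm rep}$ in Result 1.

## References

[1] M. Okuyama and M. Ohzeki, *Exact solution of free entropy for matrix-valued geometric Brownian motion with non-commutative matrices via replica method*, arXiv:2006.00201.

[2] J. J. M. Verbaarschot and M. R. Zirnbauer, J. Phys. A **18**, 1093 (1985); M. R. Zirnbauer, arXiv:cond-mat/9903338.

[3] B. Derrida, M. R. Evans, and E. R. Speer, Commun. Math. Phys. **156**, 221 (1993).

[4] M. A. Stephanov, Phys. Rev. Lett. **76**, 4472 (1996).

[5] A. Comtet, J. M. Luck, C. Texier, and Y. Tourigny, J. Stat. Phys. **150**, 13 (2013), arXiv:1208.6430.

[6] P. Kazakopoulos and A. L. Moustakas, Phys. Rev. E **78**, 016603 (2008), arXiv:0706.3129.

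[7] F. Baudoin and J. Wang, *Stochastic areas, winding numbers and Hopf fibrations*, arXiv:1602.06470.

[8] F. Baudoin, *Sub-Riemannian Selberg trace formulae for compact quotients of SL(2,R) and determinants of sub-Laplacians*, arXiv:2606.11813.

[9] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. (Springer, 2012).

[10] M. Goldstein and W. Schlag, Ann. of Math. **154**, 155 (2001).

[11] M. Sakai, *Quadrature Domains*, Lecture Notes in Mathematics 934 (Springer, 1982).

[12] I. M. Gelfand and M. A. Naimark, Izv. Akad. Nauk SSSR Ser. Mat. **11**, 411 (1947); A. W. Knapp, *Representation Theory of Semisimple Groups* (Princeton University Press, 1986).

[13] A. F. M. ter Elst and D. W. Robinson, J. Funct. Anal. **157**, 88 (1998).

[14] A. Weil, *Elliptic Functions according to Eisenstein and Kronecker* (Springer, 1976).

[15] N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. (North-Holland, 1989).
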